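# A Short Proof of Normal Approximation in Large Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Leung and Moon's central limit theorem for moments of a single large network. Their abstract theorem assumes exponential stabilization, bounded $p>2$ moments, and a nondegenerate variance. We prove it under the same hypotheses by revealing nodes one at a time, with no Poissonization or Stein's method. We then derive stabilization from homophily, local node statistics, subcritical interactions, and decentralized equilibrium selection by counting paths, with no branching processes. This second result needs a domination inequality that their proof uses but their subcriticality assumption does not display. An example shows that the result is false without it.

## 1 Introduction

When agents form links strategically, one link changes the payoffs to others, so statistics computed from a single network are averages of dependent terms. Leung and Moon (2026), henceforth LM, prove a central limit theorem (CLT) for such averages in sparse networks with homophily. Their Theorem 1 deduces the CLT from a weak dependence condition called exponential stabilization, together with moment and variance conditions. Their Theorem 2 verifies stabilization from restrictions on the game. The original proofs take fifteen lemmas and draw on a dependency graph CLT, Poisson couplings, and tail bounds for multi-type branching processes. We reprove both theorems with four elementary lemmas.

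The first simplification is to reveal nodes in the order of their labels. After truncation, each martingale increment depends only on nodes near the one being revealed. Its conditional variance averages over that node's position, so any single earlier node affects it by only $O(1/n)$. The conditional variances therefore concentrate, and normality follows from a Taylor expansion.

The second simplification is to count paths instead of bounding component sizes. A distant node can matter only through a path that has many links or that covers a long distance in few links. First-moment bounds make both unlikely. They also improve LM's tail bound for the radius of stabilization from $e^{-c\sqrt w}$ to $e^{-cw}$.

One hypothesis needs care. LM state subcriticality using a measure that they call dominating. We spell out this word as inequality (3), on which their proof also relies. Appendix C shows that their Theorem 2 fails if only their displayed inequalities are imposed. Theorem 1 is unaffected.

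The model, assumptions, and theorems are LM's, and we keep their numbering. Earlier work behind the proofs is credited in §3.3 and §4.5. Section 2 sets up the model, §3 treats the abstract CLT, §4 treats network formation, and §5 concludes. Complete proofs are in Appendices A and B.

Networks are undirected and have no self-links. A *path* has distinct nodes, and its *length* is its number of links. We write $\mathcal N_A(i,K)$ for the nodes joined to $i$ in $A$ by a path of length at most $K$, including $i$. The $L^q$ norm is $\|\cdot\|_q$. Positive constants $C,c$ may change between occurrences and never depend on $n$.

## 2 Model

Let $\mathcal N_n=\{1,\dots,n\}$. The types $T_i=(X_i,Z_i)\in\mathbb R^d\times\mathbb R^{d_z}$ are i.i.d. with law $\mu$ and support $\mathcal T$. The position $X_i$ has a density $f$ with supremum $\bar f<\infty$. The shocks $\zeta_{ij}=\zeta_{ji}$ are i.i.d. and independent of the types. Fix $\kappa>0$ and put
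$$r_n=(\kappa/n)^{1/d},\qquad \delta(t,t')=r_n^{-1}\|x-x'\|,\qquad \delta_{ij}=\delta(T_i,T_j),$$
where $t=(x,z)$ and $t'=(x',z')$. A change of variables gives, for every $t$ and measurable $g\ge0$,
$$n\int g(\delta(t,t'))\,\mu(dt')\le\kappa\bar f\int_{\mathbb R^d}g(\|u\|)\,du.\tag{1}$$

The *data* of a finite node set $H$ are its scaled types $(r_n^{-1}X_i,Z_i)_{i\in H}$ and shocks $(\zeta_{ij})_{i,j\in H}$. The scale $r_n$ stays fixed when $H$ varies. A network $A$ on $H$ is an *equilibrium* if, for all $i\ne j$,
$$A_{ij}=\mathbf 1\{V(\delta_{ij},S_{ij},Z_i,Z_j,\zeta_{ij})>0\}.\tag{2}$$
Here $S_{ij}$ is a permutation-invariant function of $i$, $j$, the scaled types, and $A$.

### 2.1 Homophily and Sparsity

Let $\bar V(\delta,\zeta)=\sup_{s,z,z'}V(\delta,s,z,z',\zeta)$. Here and below, extrema over arguments of $V$ run over all values those arguments can take.

**Assumption 1 (Homophily and Sparsity).** Each $\bar V(\delta,\cdot)$ is increasing and invertible, and $\bar p(\delta)=\mathbf P(\zeta_{12}\ge\bar V^{-1}(\delta,0))$ satisfies $\limsup_{\delta\to\infty}\delta^{-1}\log\bar p(\delta)<0$.

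### 2.2 Strategic Interactions and Equilibrium Selection

**Assumption 2 (Local Externalities).** $S_{ij}$ is unchanged when the types and the network are restricted to $\mathcal N_A(i,1)\cup\mathcal N_A(j,1)$.

**Assumption 3 (Equilibrium Selection).** For every finite $H$, a permutation-equivariant function of the data of $H$ selects an equilibrium $A(H)$.

### 2.3 Network Moments

The *node statistic* $\psi_i(H)\in\mathbb R^{d_\psi}$ is a permutation-invariant function of $i$, the data of $H$, and $A(H)$. Examples are the degree of $i$ and the number of triangles containing $i$. The object of interest is $n^{-1}\sum_{i=1}^n\psi_i(\mathcal N_n)$.

**Assumption 4 (Node Statistics).** For some integer $K\ge0$, the statistic of node $i$ is unchanged when the data and the network $A$ are restricted to $\mathcal N_A(i,K)$.

## 3 Stabilization

This section uses only the distribution of the data and the fact that $\psi_i(H)$ is a permutation-invariant function of $i$ and the data of $H$.

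**Definition 1.** The *radius of stabilization* $R_i(H)$ is the least integer $R\ge0$ such that
$$\psi_i(H)=\psi_i(\{j\in H:r_n^{-1}X_j\in\mathcal B\})$$
whenever $\mathcal B\subseteq\mathbb R^d$ contains the closed ball of radius $R$ about $r_n^{-1}X_i$.

### 3.1 Abstract CLT

For $\mathbf t\in\mathcal T^k$, write $\mathbf P_{\mathbf t}$ and $\mathbf E_{\mathbf t}$ for the model in which the types of nodes $1,\dots,k$ are set to $\mathbf t$. Call these nodes *pinned* and the others *free*. Let $N_n\sim\text{Poisson}(n)$ be independent of everything else.

**Assumption 5 (Exponential Stabilization).** There are $n_0,\epsilon,C,c>0$ and $\eta\in(0,1]$ such that
$$\mathbf P_{\mathbf t}(R_1(H)>w)\le Ce^{-cw^\eta}\qquad(n>n_0,\ w\ge0,\ \mathbf t\in\mathcal T^k).$$
This is required for $H=\mathcal N_{m+k}$ with $|m-n|<\epsilon n$ and $1\le k\le4$, and for $H=\mathcal N_{N_n+k}$ with $1\le k\le2$.

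**Assumption 6.** (a) There are $p>2$ and $n_0,\epsilon,C>0$ such that
$$\mathbf E_{\mathbf t}\|\psi_1(H)\|_\infty^p\le C\qquad(n>n_0,\ 1\le k\le3,\ \mathbf t\in\mathcal T^k).$$
This is required for $H=\mathcal N_{m+k}$ with $|m-n|<\epsilon n$, and for $H=\mathcal N_{N_n+k}\cap(H_n\cup\{1\})$ with any $H_n\subseteq\mathbb N$. (b) A common translation of the scaled positions changes neither the selected network nor the node statistics.

Let $\Sigma_n=n^{-1}\operatorname{Var}(\sum_{i=1}^n\psi_i(\mathcal N_n))$. Since the assumptions concern only large $n$, so does the supremum below.

**Theorem 1.** *Under Assumptions 5 and 6, $\sup_n\|\Sigma_n\|_\infty<\infty$. If also $\liminf_n\lambda_{\min}(\Sigma_n)>0$, then*
$$\Sigma_n^{-1/2}\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_i(\mathcal N_n)-\mathbf E\psi_i(\mathcal N_n)\big)\xrightarrow{d}\mathcal N(0,I).$$

*Proof.* See Appendix A. ∎

The proof needs only models with $n$ or $n-1$ nodes, at most two of them pinned. It uses neither the Poisson parts of the assumptions nor Assumption 6(b).

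### 3.2 Outline of Proof

**Step 1.** The martingale increment from revealing node $k$ is a projection of its *add-one cost*, the change in $\sum_i\psi_i$ caused by its presence. Lemma A.1 approximates this cost in $L^2$ by a bounded function of the nodes near $k$. The errors in different increments are orthogonal, so their total is small after division by $\sqrt n$.

**Step 2.** Lemma A.2 proves normality for the approximating martingale. Its only geometric input is that a new node lands near a given point with probability $O(1/n)$.

### 3.3 Related Literature

LM adapt Penrose and Yukich (2005) and Penrose (2007). They treat a Poisson number of nodes using the bound of Chen and Shao (2004), and then de-Poissonize.

Martingales and add-one costs appear in Kesten and Lee (1996) and Penrose and Yukich (2001), whose filtrations sweep a Poisson process through space. Our $L^2$ approximation of add-one costs is closest to the short argument of Trinh (2018), extended to random connection models by Can and Trinh (2020). That argument uses independent Poisson blocks, and Trinh reaches fixed sample sizes through a de-Poissonization theorem.

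Stein's method can handle a fixed sample size directly and give rates (Chatterjee, 2008; Lachièze-Rey, Schulte and Yukich, 2019). The stabilization theorem in the latter paper requires more than four moments and a radius that tolerates added points. It also has no pair shocks.

Our filtration is vertex exposure (Shamir and Spencer, 1987). Its Poisson analog underlies the variance formula of Last, Nestmann and Schulte (2021). Martingales in sample order also give CLTs for smooth functionals of empirical measures (Flenghi and Jourdain, 2022). Lemma A.2 combines a variance bound of the kind due to Efron and Stein (1981) with the classical proof of the martingale CLT (see Brown, 1971). What we add is the observation that, in this filtration, locality alone makes the conditional variances concentrate.

## 4 CLT for Network Formation

### 4.1 Strategic Neighborhood

Write $V_{ij}(s)=V(\delta_{ij},s,Z_i,Z_j,\zeta_{ij})$ and define three networks:
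$$M_{ij}=\mathbf 1\{\sup_sV_{ij}(s)>0\},\qquad \Pi_{ij}=\mathbf 1\{\inf_sV_{ij}(s)>0\},\qquad D_{ij}=M_{ij}-\Pi_{ij}.$$
They record the possible, robust, and non-robust links. Each entry depends only on $(T_i,T_j,\zeta_{ij})$. By (2), every equilibrium is a subnetwork of $M$. Under Assumption 1, $\mathbf P(M_{ij}=1\mid T_i,T_j)\le\bar p(\delta_{ij})$.

The *strategic neighborhood* $C_i^+$ consists of the component of $i$ in $D$ and all $\Pi$-neighbors of that component.

### 4.2 Strength of Interactions

Let $p_r(t,t')$ be the probability that $D_{12}=1$ for types $t,t'$ when positions are scaled by $r$. Let $\Phi(\cdot\mid x)$ be the law of $Z_1$ given $X_1=x$. For a measure $\Phi^*$ on $\mathbb R^{d_z}$, put
$$h_n(t)=n\int\Big(\int p_{r_n}(t,t')^2\,\Phi(dz'\mid x')\Big)^{1/2}f(x')\,dx',$$
$$h^*(t)=\kappa\bar f\int\Big(\int p_1(t,t')^2\,\Phi^*(dz')\Big)^{1/2}dx'.$$
We use two mixed norms, the essential supremum being with respect to the law of $X_1$:
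$$\|g\|_{\mathbf m}=\sup_x\|g(x,\cdot)\|_{L^2(\Phi^*)},\qquad \|g\|_\Phi=\operatorname*{ess\,sup}_x\|g(x,\cdot)\|_{L^2(\Phi(\cdot\mid x))}.$$

**Assumption 7 (Subcriticality).** There is a measure $\Phi^*$ such that (a) for all $t\in\mathcal T$ and all $n$, we have $h_n(t)\le h^*(t)$ and
$$n\int p_{r_n}(t,t')\,\mu(dt')\le\kappa\bar f\iint p_1(t,t')\,\Phi^*(dz')\,dx',$$
and (b) $\|h^*\|_{\mathbf m}<1$.

LM describe $\Phi^*$ as a dominating measure for $\Phi(\cdot\mid x)$. We take this to mean
$$\|h_n\|_\Phi\le\|h^*\|_{\mathbf m}\quad\text{for all }n.\tag{3}$$
This is the inequality behind the repeated Cauchy–Schwarz step in the proof of their Lemma SA.2.7. It follows from (a) in each of these cases:

- $\Phi(\cdot\mid x)\le\Phi^*$ as measures for all $x$, for instance when $Z_1$ is independent of $X_1$ with law $\Phi^*$.
- $V$ does not involve $Z$ and $\Phi^*$ is a probability measure, as in LM's worked example.

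It does not follow from (a) in general, so we list it explicitly in the results.

### 4.3 Coordination

**Assumption 8 (Decentralized Selection).** For every finite $H$ and every strategic neighborhood $C^+$ of the model on $H$, the restriction of $A(H)$ to $C^+$ equals $A(C^+)$.

### 4.4 Main Results

**Theorem 2.** *Assumptions 1, 3, 4, 7, and 8, with $\Phi^*$ dominating in the sense of (3), imply Assumption 5 with $\eta=1$.*

*Proof.* See Appendix B. ∎

Combining the two theorems gives the CLT for network formation.

**Corollary 1.** *Under the hypotheses of Theorem 2 and Assumption 6, $\sup_n\|\Sigma_n\|_\infty<\infty$. If also $\liminf_n\lambda_{\min}(\Sigma_n)>0$, the normal limit in Theorem 1 holds.*

LM also impose Assumption 2 and a regularity condition, their Assumption 9. The latter requires $\inf_{t\in\mathcal T}\liminf_n n\int p_{r_n}(t,t')\,\mu(dt')>0$ unless strategic interactions are absent. Our proof needs neither.

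### 4.5 Method of Proof

**Step 1.** Lemma B.1 shows that a node statistic is determined by the nodes reachable along paths in $M$ with at most $K+1$ links outside $D$. The idea is that of Lemma 1 in Leung (2019).

**Step 2.** Lemma B.2 bounds how far these paths reach. Counting self-avoiding paths goes back to Broadbent and Hammersley (1957). LM count paths in their Lemma SA.2.7, after bounding component sizes with the branching process results of Leung (2020). We show that counting suffices by itself, and an exponential weight gives the sharper tail.

## 5 Conclusion

LM's abstract CLT follows from one martingale approximation. Under their primitive conditions, with domination understood as (3), stabilization follows from two first-moment bounds. Like the original theorem, ours assumes a nondegenerate variance and gives no rate of convergence.

## Appendix A: Theorem 1

Fix a bounded sequence of vectors $\theta_n\in\mathbb R^{d_\psi}$ and set
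$$\Lambda(H)=\sum_{i\in H}\theta_n'\psi_i(H),\qquad \Xi_k=\Lambda(\mathcal N_n)-\Lambda(\mathcal N_n\setminus\{k\}).$$
The data are functions of the independent coordinates
$$\omega_k=(T_k,(\zeta_{jk})_{j<k}),\qquad k=1,\dots,n.$$
Let $\mathbf E_k$ denote integration over $\omega_{k+1},\dots,\omega_n$.

Call a function $G$ of these coordinates *$L$-local at $k$* if $|G|\le L$ and altering any one $\omega_j$, $j\ne k$, leaves $G$ unchanged whenever $\delta_{jk}>2L$ both before and after the alteration.

### A.1 Localization

**Lemma A.1.** *Under Assumptions 5 and 6, there are finite constants $\varepsilon_L$, tending to zero as $L\to\infty$, with the following property. For all large $n$, all $k\le n$, and all $L\ge1$, some $G_k$ that is $L$-local at $k$ satisfies $\|\Xi_k-G_k\|_2\le\varepsilon_L$.*

*Proof.* Fix $k$. Set $\psi_i(H)=0$ and $R_i(H)=0$ when $i\notin H$, and define
$$\Delta_i(H)=\theta_n'\big(\psi_i(H)-\psi_i(H\setminus\{k\})\big),\qquad \rho_i=\max\{R_i(\mathcal N_n),R_i(\mathcal N_n\setminus\{k\})\}.$$
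Write $\Delta_i=\Delta_i(\mathcal N_n)$, so that $\Xi_k=\sum_i\Delta_i$. Exchangeability and the assumptions, with one or two pinned nodes, give for large $n$
$$\mathbf E[|\Delta_i|^p\mid T_i,T_k]\le C,\qquad \mathbf P(\rho_i\ge w\mid T_i,T_k)\le\tau(w):=Ce^{-cw^\eta}.\tag{A.1}$$
Positions are almost surely distinct. Taking $\mathcal B=\mathbb R^d\setminus\{r_n^{-1}X_k\}$ in Definition 1 therefore shows that
$$\Delta_i=0\quad\text{if }\rho_i<\delta_{ik}.\tag{A.2}$$

*Moments.* Fix $2<q<s<p$ and let $\alpha_i=(1+\delta_{ik})^{-d-1}$. Then
$$|\Xi_k|\le\Big(\sum_i\alpha_i\Big)\max_i\frac{|\Delta_i|}{\alpha_i}.$$
Given $T_k$, the weights $\alpha_i$ with $i\ne k$ are independent, lie in $[0,1]$, and have means at most $C/n$ by (1). Hence $\mathbf E\exp(\sum_i\alpha_i)\le e(1+C/n)^n$, and every moment of the first factor is bounded.

For the second factor, (A.1), (A.2), the conditional Hölder inequality, and (1) give
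$$\mathbf E\max_i\frac{|\Delta_i|^s}{\alpha_i^s}\le C\sum_i\mathbf E\big[(1+\delta_{ik})^{s(d+1)}\tau(\delta_{ik})^{1-s/p}\big]\le C.$$
By Hölder's inequality again, $\|\Xi_k\|_q\le C$.

*Approximation.* Let $B=\{j\in\mathcal N_n:\delta_{jk}\le2L\}$ and $[x]_L=\max\{-L,\min\{x,L\}\}$. The variable
$$G_k=\Big[\sum_{i:\,\delta_{ik}\le L}\Delta_i(B)\Big]_L$$
depends only on the data of $B$, so it is $L$-local at $k$.

Suppose that $\rho_i<\max\{L,\delta_{ik}\}$ for every $i$. If $\delta_{ik}>L$, then $\Delta_i=0$ by (A.2). If $\delta_{ik}\le L$, the scaled ball of radius $2L$ about node $k$ contains that of radius $\rho_i$ about node $i$, so $\Delta_i(B)=\Delta_i$. Thus $G_k=[\Xi_k]_L$ on this event. By a union bound, (A.1), and (1), the event fails with probability at most
$$\pi_L=\tau(L)+\kappa\bar f\int_{\mathbb R^d}\tau(\max\{L,\|u\|\})\,du,$$
which decays faster than any power of $L$. Consequently
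$$\|\Xi_k-G_k\|_2\le\|\Xi_k-[\Xi_k]_L\|_2+2L\sqrt{\pi_L}\le CL^{1-q/2}+2L\sqrt{\pi_L}=:\varepsilon_L.\qquad∎$$

### A.2 Normal Approximation

**Lemma A.2.** *Fix $L$, and for each $k\le n$ let $G_k$ be $L$-local at $k$. Put $Y_k=(\mathbf E_k-\mathbf E_{k-1})G_k$ and $\widetilde W=n^{-1/2}\sum_kY_k$. Then*
$$\mathbf Ee^{\mathrm i\widetilde W}=e^{-\operatorname{Var}(\widetilde W)/2}+O(n^{-1/2}).$$

*Proof.* Constants here may depend on $L$. Let $g_k=\mathbf E_kG_k$ and
$$v_k=\mathbf E_{k-1}Y_k^2=\mathbf E_{k-1}g_k^2-(\mathbf E_{k-1}g_k)^2\in[0,L^2],\qquad \bar v=\frac1n\sum_kv_k.$$

Alter one coordinate $\omega_j$. If $j\ge k$, then $v_k$ is unaffected. If $j<k$, then $g_k$ can change only for those $\omega_k$ whose position is within scaled distance $2L$ of the old or new $X_j$. By (1), these $\omega_k$ have probability at most $C/n$. Since $|g_k|\le L$, the value of $v_k$ changes by at most $C/n$.

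The same bound then holds for $\bar v$, so $|(\mathbf E_j-\mathbf E_{j-1})\bar v|\le C/n$ for every $j$. These $n$ increments are orthogonal, whence
$$\operatorname{Var}(\bar v)\le C/n.\tag{A.3}$$

Now put
$$Q_k=\exp\sum_{j\le k}\Big(\frac{\mathrm iY_j}{\sqrt n}+\frac{v_j}{2n}\Big),$$
so that $Q_0=1$ and $|Q_k|\le e^{L^2/2}$. Since $|Y_k|\le2L$, Taylor's formula gives $\mathbf E_{k-1}e^{\mathrm iY_k/\sqrt n}=1-v_k/(2n)+O(n^{-3/2})$ uniformly. Hence $\mathbf EQ_k=\mathbf EQ_{k-1}+O(n^{-3/2})$. Summing over $k$,
$$\mathbf Ee^{\mathrm i\widetilde W+\bar v/2}=1+O(n^{-1/2}).$$
By (A.3), the bounded variable $\bar v$ can be replaced by its mean $\operatorname{Var}(\widetilde W)$ at a cost of $O(n^{-1/2})$. ∎

### A.3 Proof of Theorem 1

Let $W=n^{-1/2}(\Lambda(\mathcal N_n)-\mathbf E\Lambda(\mathcal N_n))$, which has variance $\theta_n'\Sigma_n\theta_n$. Because $\Lambda(\mathcal N_n\setminus\{k\})$ does not depend on $\omega_k$,
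$$W=\frac1{\sqrt n}\sum_k(\mathbf E_k-\mathbf E_{k-1})\Lambda(\mathcal N_n)=\frac1{\sqrt n}\sum_k(\mathbf E_k-\mathbf E_{k-1})\Xi_k.$$
Build $\widetilde W$ from the variables $G_k$ of Lemma A.1. The operators $\mathbf E_k-\mathbf E_{k-1}$ are orthogonal projections in $L^2$ with mutually orthogonal ranges. Therefore
$$\|W-\widetilde W\|_2\le\varepsilon_L,\qquad \|\widetilde W\|_2\le L.$$
Taking $L=1$ and letting $\theta_n$ be each coordinate vector bounds $\Sigma_n$.

The maps $x\mapsto e^{\mathrm ix}$ and $\sigma\mapsto e^{-\sigma^2/2}$ are 1-Lipschitz, so Lemma A.2 gives
$$\limsup_n\big|\mathbf Ee^{\mathrm iW}-e^{-\theta_n'\Sigma_n\theta_n/2}\big|\le2\varepsilon_L.$$
Letting $L\to\infty$ shows that the left side is zero. If $\liminf_n\lambda_{\min}(\Sigma_n)>0$, we may take $\theta_n=\Sigma_n^{-1/2}u$ for any fixed $u$. The characteristic function of the normalized sum at $u$ then tends to $e^{-u'u/2}$, and Lévy's continuity theorem finishes the proof. ∎

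## Appendix B: Theorem 2

Assume the hypotheses of Theorem 2. By (3) and Assumption 7(b), there are $\epsilon,\gamma\in(0,1)$ with
$$(1+\epsilon)\|h_n\|_\Phi\le\gamma\quad\text{for all }n.\tag{B.1}$$
This is our only use of subcriticality.

Fix $k\ge1$. Let the node set $\mathcal N$ consist of nodes $1,\dots,k$, pinned at $\mathbf t\in\mathcal T^k$, and either $m\le(1+\epsilon)n$ or $N_n$ free nodes. Constants below do not depend on $m$ or $\mathbf t$.

Call a path in $M$ *admissible* if it starts at node 1 and has at most $K+1$ links outside $D$. Let $J$ be the set of endpoints of admissible paths, including node 1.

### B.1 Determining Set

**Lemma B.1.** *If $J\subseteq H\subseteq\mathcal N$, then $\psi_1(H)=\psi_1(\mathcal N)$.*

*Proof.* Let $j\in\mathcal N_M(1,K)$. Every node of $C_j^+$ is reached from node 1 by at most $K$ links of $M$, then links of $D$, then at most one link of $\Pi$. Erasing loops gives an admissible path, so $C_j^+\subseteq J\subseteq H$.

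The entries of $D$ and $\Pi$ depend only on the pair concerned, so $C_j^+$ is also the strategic neighborhood of $j$ in the model on $H$. By Assumption 8, both $A(H)$ and $A(\mathcal N)$ restrict to $A(C_j^+)$ on $C_j^+$. This set contains every $M$-neighbor of $j$, so $j$ has the same links in the two equilibria.

This holds for every $j\in\mathcal N_M(1,K)$. Node 1 therefore has the same $K$-neighborhood in both equilibria, carrying the same subnetwork. Assumption 4 gives the claim. ∎

### B.2 Tail Bound

**Lemma B.2.** *$\mathbf P_{\mathbf t}(\max_{j\in J}\delta_{1j}>w)\le Ce^{-cw}$ for all $w>0$.*

*Proof.* Let $\nu_0=(1+\epsilon)n\mu$, and let $\nu$ be $\nu_0$ plus a unit mass at each of $t_2,\dots,t_k$.

In both the fixed-size and Poisson models, the expected number of ordered $j$-tuples of distinct free nodes is at most $((1+\epsilon)n)^j$. The links of a path use distinct shocks, so they are independent given the types. Split a sum over paths from node 1 according to which steps end at which pinned nodes. Its expectation is then bounded by an iterated integral of the product of link probabilities and any nonnegative link weights. Each step is integrated against $\nu$, or against $\nu_0$ if it is required to end at a free node.

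We need two bounds on such integrals. By Assumption 1, $\bar p(\delta)\le Ce^{-2a\delta}$ for some $a>0$. Hence (1) gives a constant $\beta\ge2$ with
$$\sup_t\int e^{a\delta(t,t')}\,\bar p(\delta(t,t'))\,\nu(dt')\le\beta.\tag{B.2}$$
Next let $\Gamma g(t)=\int p_{r_n}(t,t')g(t')\,\nu_0(dt')$ for $g\ge0$. Cauchy–Schwarz in $z'$ gives $\Gamma g\le(1+\epsilon)\|g\|_\Phi h_n$, so $\|\Gamma g\|_\Phi\le\gamma\|g\|_\Phi$ by (B.1). Also $h_n\le C$ on $\mathcal T$, by (1) and $p_{r_n}(t,t')\le\bar p(\delta(t,t'))$. Thus, for $j\ge1$ and $t\in\mathcal T$,
$$\Gamma^j1(t)\le(1+\epsilon)\gamma^{j-1}h_n(t)\le C\gamma^j.\tag{B.3}$$

*Paths with many links.* Call a step *exceptional* if its link is outside $D$ or it ends at a pinned node. An admissible path of length $\ell$ has at most $K+k$ exceptional steps. Their places can be chosen in at most $(\ell+1)^{K+k}$ ways.

Fix these places and integrate backward from the end of the path. Each exceptional step contributes at most $\beta$, by (B.2). The other steps form at most $K+k+1$ runs, and a run of length $j$ contributes at most $C\gamma^j$, by (B.3). So the expected number of admissible paths of length $\ell$ is at most $C(\ell+1)^{K+k}\gamma^\ell$. Initial segments of admissible paths are admissible, so this also bounds the probability that one has length at least $\ell$.

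*Paths with few links.* Weight each path in $M$ from node 1 by the product of $e^{a\delta}$ over its links. By (B.2), the expected total weight of paths of length less than $\ell$ is at most $\sum_{j<\ell}\beta^j\le\beta^\ell$. By the triangle inequality, a path ending at scaled distance more than $w$ has weight at least $e^{aw}$. Markov's inequality bounds the probability that such a path exists by $\beta^\ell e^{-aw}$.

Together these bounds give, for every $\ell\ge1$,
$$\mathbf P_{\mathbf t}\Big(\max_{j\in J}\delta_{1j}>w\Big)\le C(\ell+1)^{K+k}\gamma^\ell+\beta^\ell e^{-aw}.$$
With $\ell=\lceil aw/(2\log\beta)\rceil$, both terms decay exponentially in $w$. ∎

### B.3 Proof of Theorem 2

Lemma B.1 gives $R_1(\mathcal N)\le1+\max_{j\in J}\delta_{1j}$. Lemma B.2, applied for $k=1,\dots,4$, then yields Assumption 5 with $\eta=1$. ∎

## Appendix C: The Role of Domination

The following model satisfies Assumptions 1–4 and 6–8 and LM's Assumption 9, yet $\Sigma_n\to\infty$. Hence Corollary 1 is false if (3) is simply omitted. By Theorem 1, so is Theorem 2. The example is not used in the proofs above.

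Take $d=2$, the Euclidean norm, $\kappa=1$, and a large constant $b$. Let $X_i$ be uniform on the union of two unit squares, labeled 0 and 1, that are more than $b$ apart. Let $Z_i$ be the label of the square containing $X_i$. Put $a(1,1)=1/2$ and $a(z,z')=b$ otherwise. Let $\zeta_{ij}$ be uniform on $[-1,1]$, and set
$$S_{ij}=\mathbf 1\{i\text{ or }j\text{ has a link}\},\qquad V(\delta,s,z,z',\zeta)=\zeta-2+4s\,\mathbf 1\{\delta\le a(z,z')\}.$$
Then $\Pi$ is empty and $D_{ij}=\mathbf 1\{\delta_{ij}\le a(Z_i,Z_j)\}$. No link of $D$ joins the two squares.

On each component of $D$, forming all its links and forming none are both equilibria. Select the first exactly when the shocks on those links have a positive sum. Let $\psi_i$ be the degree. Assumptions 1–4, 6(b), 8, and 9 follow directly from the construction. Assumption 6(a) holds because the degree is at most the number of nodes within scaled distance $b$.

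For Assumption 7, let $\Phi^*$ be the unit mass at $z=1$. Both left sides in part (a) are at most $\pi a(z,z)^2/2$. Both right sides equal $\pi a(z,1)^2/2$, which is the same number. Part (b) holds because $\|h^*\|_{\mathbf m}=\pi/8$, whatever the value of $b$.

Given the types, a component with $e$ links contributes $0$ or $2e$ to $\sum_i\psi_i$ with equal probability, independently of the other components. So $n\Sigma_n$ is at least the expected sum of $e^2$ over components. On square 0, $D$ is a random geometric graph with about $n/2$ uniform points and connection radius $b/\sqrt n$. For large fixed $b$, this graph has a component of at least $cn$ nodes with probability tending to one (Penrose, 2003, Chapters 10–11). Therefore $\Sigma_n\ge cn$ for large $n$.
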